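# Clustered States: Local Free Energy Bounds and Equivalence of Ensembles in Classical Density Functional Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lowest free energy $F_T[\rho]$ of exactly $N$ classical particles with a prescribed density $\rho$. For strongly repulsive interactions, at positive temperature and in dimension at least two, the known upper bound on $F_T$ contains a non-local term that can be infinite. Jex, Lewin and Madsen left open whether this term can be removed. We remove it by two constructions, based on 1) distances and 2) the chemical potential. The first is an explicit sampler adapting *clustered sampling*, a method for selecting clients in federated learning. The second gives the optimal entropy cost of keeping particles apart at a fixed density. For hard spheres, it shows that $F_T[\rho]\le T\int\rho\log\rho$ whenever every exclusion ball has mass at most one, and both the bound and the condition are sharp. Finally, for superstable short-range interactions, we prove that the canonical and grand-canonical functionals differ by $O(N^{1-a})$, with an explicit $a>0$ and no smoothness assumption on $\rho$. The local density approximation therefore holds in the canonical ensemble.

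## 1. Introduction

Classical density functional theory describes a fluid through its one-particle density. Its central object is the least free energy of a state with that density. In the *canonical* version, the state has exactly $N=\int\rho$ particles. In the *grand-canonical* version, the number of particles may fluctuate.

An upper bound requires a trial state with exactly the right density. The simplest one draws $N$ independent points from $\rho/N$. Its energy is infinite when the interaction has a non-integrable repulsive core, as the Lennard-Jones potential does. A useful state must keep the particles apart while remaining random enough to have good entropy. Jex et al. (2023) achieved this with a local bound in the grand-canonical ensemble, but their canonical bound is non-local. Their later proof of the local density approximation (Jex et al., 2024) is also grand-canonical.

A canonical state with density $\rho$ is an unbiased sampling scheme of fixed size $N$. Fraboni et al. (2021) improve on independent, identically distributed sampling by dividing the population into clusters of equal mass and drawing once from each. They start from groups of similar clients, treat the largest first, and top them up with the remaining mass. Our explicit sampler adapts their scheme, and one step in the proof of our optimal entropy bound resembles this topping up. The contribution of this work is to settle both canonical problems.

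Section 2 presents the functionals and the earlier results. In Section 3, we define clustered states and estimate their entropy and energy. In Section 4, we give an explicit clustering that removes the non-local term. In Section 5, we let the chemical potential choose the clusters and obtain the optimal entropy bound. Finally, in Section 6, we deduce the equivalence of ensembles and the canonical local density approximation.

## 2. Related Work

### 2.1. Free energy at a given density

Throughout, $\rho\ge0$ is a function on $\mathbb R^d$ with integer mass $N\ge2$. We write $\mu=\rho\,dx$ and $\nu=\mu/N$. The temperature is $T\ge0$. If $T>0$ we assume $\int\rho|\log\rho|<\infty$, and if $T=0$ we omit all terms multiplied by $T$.

The interaction $w:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is even, Borel and bounded below. A finite configuration $X=(x_i)$ has energy $U(X)=\sum_{i<j}w(x_i-x_j)$.

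A canonical state is a symmetric probability measure $P$ on $(\mathbb R^d)^N$. Its density $\rho_P$ is $N$ times its first marginal. The canonical functional is
$$
F_T[\rho]=\inf_{\rho_P=\rho}\Big\{\mathbb E_PU+T\int P\log(N!\,P)\Big\}.
$$
A grand-canonical state is a family $(P_n)_{n\ge0}$ of symmetric measures on $(\mathbb R^d)^n$, with total mass one. Its density is the intensity of the corresponding point process. The functional $G_T[\rho]$ is defined in the same way, with entropy term $\sum_n\int P_n\log(n!\,P_n)$. Hence $G_T\le F_T$. This variational setting goes back to Chayes et al. (1984).

Let $H$ denote relative entropy, and let $\Pi$ be the Poisson process with intensity $\rho$. For states with density $\rho$,
$$
\int P\log(N!\,P)=\int\rho\log\rho+\log\frac{N!}{N^N}+H(P\,|\,\nu^{\otimes N}),\tag{1}
$$
$$
\sum_n\int P_n\log(n!\,P_n)=\int\rho\log\rho-N+H(P\,|\,\Pi).\tag{2}
$$

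### 2.2. Short-range interactions

We use two standard assumptions (Ruelle, 1970; Jex et al., 2023). The second is needed only in Section 6.

**Assumption 1 (Upper regularity).** There are $\kappa>0$, $0\le\alpha<\infty$ and $s>d$ such that $w(x)\le\kappa\phi(|x|)$, where $\phi(r)=r^{-\alpha}$ for $r\le1$ and $\phi(r)=r^{-s}$ for $r\ge1$.

**Assumption 2 (Superstability).** We have $w(x)\ge-\kappa(1+|x|)^{-s}$. Moreover, every finite configuration satisfies
$$
U(X)\ge\kappa^{-1}\sum_{z\in\mathbb Z^d}n_z(X)^2-\kappa|X|,
$$
where $n_z(X)$ counts the points in $z+[0,1)^d$.

The energy scale associated with Assumption 1 is
$$
\psi(t)=\begin{cases}t^2,&\alpha<d,\\ t^2(1+\log_+t),&\alpha=d,\\ t^2+t^{1+\alpha/d},&\alpha>d.\end{cases}
$$

### 2.3. Comparison of known bounds

Jex et al. (2023) proved the local bound
$$
G_T[\rho]\le T\int\rho\log\rho+CT\int\rho+C\kappa\int\psi(\rho).\tag{3}
$$
They obtained local bounds on $F_T$ when $\alpha<d$, when $d=1$, and when $T=0$. In the remaining case, their bound contains the additional term $T\int\rho\log R_1^d$, where $R_1(x)$ is the radius of a ball of mass one centred at $x$. Since $R_1(x)$ grows like $|x|$, this term can be infinite even when $\rho$ is an indicator function.

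Their canonical construction starts from a result of Colombo et al. (2019), which produces states avoiding a set of forbidden pairs when each point excludes less than unit mass. That result is a continuous relative of the Hajnal–Szemerédi theorem, and it gives no control of the entropy. The closest sharp entropy estimate known to us is due to Cuckler and Kahn (2009), for fractional perfect matchings of Dirac graphs. It is the two-particle case of our Theorem 3 on a finite graph with uniform weights.

The following is a special case of the main result of Jex et al. (2024). We use it only in Corollary 6. Here $f_T(a)$ is the free energy per unit volume of the infinite homogeneous gas of density $a$.

**Theorem 1 (Jex, Lewin and Madsen).** *Let $w$ be lower semicontinuous and satisfy Assumptions 1 and 2 with $\alpha>d$ and $s>d+1$. Suppose that $w(x)\ge c|x|^{-\alpha}$ near the origin, for some $c>0$. Let $\varrho$ be a compactly supported Lipschitz probability density, and put $\rho_N(x)=\varrho(N^{-1/d}x)$. Then $G_T[\rho_N]/N\to\int f_T(\varrho)$.*

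## 3. Clustered states

In Sections 3 to 5, the constant $C$ depends only on $d,\alpha,s$.

### 3.1. Definition of clustered states

Let $t$ be a random parameter, and let $W_1^t,\dots,W_N^t$ be probability densities such that
$$
\mathbb E_t\sum_{k=1}^NW_k^t=\rho.\tag{4}
$$
The associated *clustered state* draws $t$, then draws one point independently from each $W_k^t$, and finally permutes the points uniformly. For deterministic $t$, equation (4) is the unbiasedness condition of Fraboni et al. (2021). Making $t$ random allows us to leave gaps between the clusters.

**Proposition 1.** *A clustered state $P$ has density $\rho$. Suppose that, for every $t$, the $W_k^t$ are carried by disjoint sets and satisfy $W_k^t\le\rho/\delta$. Then*
$$
N!\,P\le\delta^{-N}\rho^{\otimes N}.\tag{5}
$$

*Proof.* The first claim is (4). For the second, we have
$$
N!\,P(x_1,\dots,x_N)=\mathbb E_t\sum_{\pi}\prod_kW_k^t(x_{\pi(k)}),
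$$
where the sum runs over permutations. By disjointness, at most one term is non-zero. ∎

### 3.2. Energy bound provided by separation

Let $\rho^*$ be the centred Hardy–Littlewood maximal function of $\rho$, and let $\omega_d$ be the volume of the unit ball. For $0<\lambda\le1$, define
$$
r_\lambda(x)=\Big(\frac{\lambda}{\omega_d\,\rho^*(x)}\Big)^{1/d},\qquad\text{so that}\qquad\mu\big(B(x,r_\lambda(x))\big)\le\lambda.\tag{6}
$$
We call a state *$\lambda$-separated* if, almost surely,
$$
|x_i-x_j|\ge\min\{r_\lambda(x_i),r_\lambda(x_j)\}\qquad\text{for all }i\ne j.
$$
The next estimate follows the zero-temperature argument of Jex et al. (2023).

**Proposition 2.** *Under Assumption 1, every $\lambda$-separated state $P$ with density $\rho$ satisfies*
$$
\mathbb E_PU\le C\kappa\lambda\int\psi(\rho/\lambda).
$$

*Proof.* Order the particles by increasing $r_\lambda(x_i)$. Fix $i$ and put $r=r_\lambda(x_i)$, which is positive almost surely. The balls $B(x_j,r/2)$, $j\ge i$, are disjoint. If $j>i$ and $z\in B(x_j,r/2)$, then $|z-x_i|\le\frac32|x_j-x_i|$. Since $\phi$ is non-increasing,
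$$
\sum_{j>i}\phi(|x_j-x_i|)\le Cr^{-d}\int_{|z|\ge r/3}\phi(|z|)\,dz\le Cr^d\,\psi(r^{-d}).
$$
Sum over $i$ and take expectations. Using $\rho\le\rho^*$ almost everywhere and $\psi(2t)\le C\psi(t)$, we obtain $\mathbb E_PU\le C\kappa\lambda\int\psi(\rho^*/\lambda)$.

For $f=\rho/\lambda$, the weak maximal inequality gives $|\{f^*>t\}|\le Ct^{-1}\int_{\{f>t/2\}}f$. Also, $t\psi'(t)\le C\psi(t)$ and $\psi(t)/t^2$ is non-decreasing. Therefore
$$
\int\psi(f^*)\le C\int f(x)\int_0^{2f(x)}\frac{\psi'(t)}t\,dt\,dx\le C\int\psi(f).\qquad∎
$$

## 4. Clustering based on distances

We now construct clusters to which both propositions apply. For $0<\delta<1$, put
$$
R(x)=\sup\{r:\mu(B(x,r))\le\delta\}.
$$
This function is positive, finite and 1-Lipschitz, and $R\ge r_\delta$ by (6).

A *cell* is a maximal half-open dyadic cube $D$ with $\operatorname{diam}D\le\inf_DR$. The cells form a countable partition of $\mathbb R^d$, and each has mass at most $\delta$. Maximality and the Lipschitz property give
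$$
\operatorname{diam}D\le R\le4\operatorname{diam}D\quad\text{on }D.
$$

Two distinct cells *conflict* if they contain points $x$ and $y$, respectively, with $|x-y|<\min\{R(x),R(y)\}$. Their diameters are then within a factor 8 of each other, and their distance is at most four times either diameter. By comparing volumes, each cell conflicts with at most $\Delta$ others, where $\Delta$ depends only on $d$ and not on $\delta$. We fix
$$
K=3\Delta+1,\qquad\delta=\frac1{4K^2}.
$$

> **Algorithm 1. Clustering based on distances**
>
> **Input:** a density $\rho$ of mass $N$.
>
> 1. Colour the cells greedily with $\Delta+1$ colours, giving different colours to conflicting cells.
> 2. From the colour of largest mass, extract $K$ disjoint groups of cells, each of mass between $2\delta N$ and $3\delta N$. Index them by $\mathbb Z/K\mathbb Z$.
> 3. Add the remaining cells one at a time. Put each in a group $j$ such that groups $j-1,j,j+1$ contain no cell conflicting with it.
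> 4. Lay the groups in cyclic order on a circle of length $N$. Within its group, each cell $D$ occupies an arc $A_D$ of length $\mu(D)$.
> 5. Draw $t$ uniformly on the circle, and set $I_k=t+2k\delta+[0,\delta)$ for $1\le k\le N$.
>
> **Output:** $\displaystyle W_k^t=\sum_{D:\,\mu(D)>0}\frac{|I_k\cap A_D|}{\delta}\,\frac{\rho\,\mathbf 1_D}{\mu(D)}$.

The random offset in the last step is borrowed from systematic sampling (Madow, 1949).

**Theorem 2.** *Algorithm 1 defines a $\delta$-separated canonical state with density $\rho$ that satisfies (5). Consequently, under Assumption 1, the local bound (3) holds with $F_T$ in place of $G_T$.*

*Proof.* The heaviest colour has mass at least $N/K$. Form each initial group by taking cells of this colour until the mass first reaches $2\delta N$. The excess is at most $\delta$, so all $K$ groups use mass at most $3K\delta N<N/K$. Step 2 is therefore possible. In Step 3, each of at most $\Delta$ conflicting cells forbids three groups, so some group is available. At the end, no two conflicting cells lie in the same group or in adjacent groups.

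Every point of the circle belongs to $\bigcup_kI_k$ with probability $\delta$, which proves (4). Clearly $W_k^t\le\rho/\delta$. The gaps between the $I_k$ have length at least $\delta$, so each cell contributes to at most one $W_k^t$. Proposition 1 now gives (5).

All the $I_k$ lie in an arc of length less than $2\delta N$. This arc meets either one group or two adjacent groups. The sampled points therefore lie in distinct, non-conflicting cells, and the state is $\delta$-separated. By (5), its entropy term is at most $\int\rho\log\rho+N\log(1/\delta)$. Proposition 2 bounds its energy. ∎

## 5. Clustering based on the chemical potential

Algorithm 1 gives a pointwise bound on the state, but its constant is large. We now find the optimal entropy cost for a general exclusion rule. Put
$$
c_n(\theta)=\prod_{k=0}^{n-1}(1-k\theta).
$$
When $\theta=1/m$, this is the probability that $n$ independent points fall in different members of a family of $m$ clusters of equal mass.

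**Theorem 3.** *Let $g:\mathbb R^d\times\mathbb R^d\to[0,1]$ be symmetric and Borel, and put $\Gamma=\prod_{i<j}g(x_i,x_j)$. Suppose that, for some $0<\lambda\le1$,*
$$
\int(1-g(x,y))\,\rho(y)\,dy\le\lambda\qquad\text{for $\mu$-almost every }x.\tag{7}
$$
*Then there is a canonical state $P=p\,\nu^{\otimes N}$ with density $\rho$ such that $p=0$ wherever $\Gamma=0$, and*
$$
\int p\log\frac p\Gamma\,d\nu^{\otimes N}\le-\log c_N(\lambda/N).\tag{8}
$$

We prove the finite case here and pass to the limit in Appendix A. On a finite set $E$, with a symmetric kernel $g$, a measure $\xi$ and a function $h$, define
$$
Z_n(\xi,h)=\sum_{x_1,\dots,x_n\in E}\ \prod_{i<j}g(x_i,x_j)\prod_{i=1}^ne^{h(x_i)}\xi(x_i).
$$
The function $h$ plays the role of a chemical potential. We write $g_x=g(x,\cdot)$ and $\xi(h)=\sum_xh(x)\xi(x)$.

**Lemma 1.** *Let $\xi$ be a strictly positive probability on $E$, and let $g$ take values in $(0,1]$. Suppose that $0<\theta\le1/n$ and $\xi(1-g_x)\le\theta$ for all $x$. Then, for every $h$,*
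$$
Z_n(\xi,h)\ge c_n(\theta)\,e^{n\xi(h)}.\tag{9}
$$
*Moreover, there is an $h$ with $\xi(h)=0$ such that the probability on $E^n$ proportional to the summands of $Z_n(\xi,h)$ has all its marginals equal to $\xi$.*

*Proof.* For every $x$, we have $Z_n(\xi,h)\ge g(x,x)^{\binom n2}\xi(x)^ne^{nh(x)}$. Thus $h$ is bounded above on each sublevel set of $Z_n$. On the hyperplane $\xi(h)=0$, these sublevel sets are compact, so a minimiser exists. It satisfies
$$
n\,\xi(x)e^{h(x)}Z_{n-1}(g_x\xi,h)=b\,\xi(x)
$$
for some Lagrange multiplier $b$. Summing over $x$ gives $b=nZ_n(\xi,h)$. Hence
$$
Z_n(\xi,h)=e^{h(x)}Z_{n-1}(g_x\xi,h)\qquad\text{for every }x\in E,\tag{10}
$$
which is the claim about the marginals.

We prove (9) by induction on $n$. The case $n=1$ is Jensen's inequality. Let $n\ge2$. Adding a constant to $h$ multiplies both sides of (9) by the same factor, so it suffices to treat the minimiser above.

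Choose a point $x$ at which $h$ is largest. Then $h(x)\ge0$. We form a cluster from the mass excluded by $x$, and top it up to mass exactly $\theta$. To this end, put $\xi'=g_x\xi/\xi(g_x)$. Since $\xi(g_x)\ge1-\theta$,
$$
(1-\theta)\xi'\le g_x\xi\le\xi.\tag{11}
$$
Therefore $\xi=(1-\theta)\xi'+\theta W$ for a probability $W$, which is the cluster.

Let $\theta'=\theta/(1-\theta)$. By (11), $\xi'(1-g_y)\le\theta'$ for every $y$. The condition $n\theta\le1$ gives $(n-1)\theta'\le1$, so the induction hypothesis applies to $\xi'$. Since $\xi(h)=0$ and $h(x)$ is maximal,
$$
\xi'(h)=-\theta'W(h)\ge-\theta'h(x).
$$
Combining these facts with (10) and (11), we obtain
$$
Z_n(\xi,h)\ge e^{h(x)}(1-\theta)^{n-1}c_{n-1}(\theta')\,e^{(n-1)\xi'(h)}
\ge c_n(\theta)\,e^{(1-(n-1)\theta')h(x)}\ge c_n(\theta).
$$
Here we used the identity $(1-\theta)^{n-1}c_{n-1}(\theta')=c_n(\theta)$. ∎

To state the resulting free energy bounds, put
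$$
S_N(\lambda)=\sum_{k=0}^{N-1}\log\frac{N-k\lambda}{N-k}=\log c_N(\lambda/N)-\log\frac{N!}{N^N}.
$$
This quantity is non-negative, and $S_N(1)=0$.

**Theorem 4.** *Let $d\ge1$ and $0<\lambda\le1$.*

*(a) Under Assumption 1, for every $T\ge0$,*
$$
F_T[\rho]\le T\int\rho\log\rho-TS_N(\lambda)+C\kappa\lambda\int\psi(\rho/\lambda).
$$
*In particular,*
$$
F_T[\rho]\le T\int\rho\log\rho+C\kappa\int\psi(\rho).\tag{12}
$$

*(b) Let $T>0$, and let $w\ge0$ be arbitrary, possibly with a hard core. If $\rho*(1-e^{-w/T})\le\lambda$ everywhere, then*
$$
F_T[\rho]\le T\int\rho\log\rho-TS_N(\lambda).\tag{13}
$$

*Proof.* For (a), let $g$ be the indicator of $|x-y|\ge\min\{r_\lambda(x),r_\lambda(y)\}$. Condition (7) follows from (6). The state of Theorem 3 is $\lambda$-separated and satisfies $H(P\,|\,\nu^{\otimes N})\le-\log c_N(\lambda/N)$. Apply (1) and Proposition 2.

For (b), take $g(x,y)=e^{-w(x-y)/T}$. The left side of (8) is then $H(P\,|\,\nu^{\otimes N})+T^{-1}\mathbb E_PU$. Apply (1). ∎

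Inequality (12) has neither the non-local term nor the term $CT\int\rho$. For integer masses, it therefore also improves the grand-canonical bound (3).

The bounds (8) and (13) are attained whenever $\lambda=N/m$ for an integer $m\ge N$. Consider hard spheres, for which $w=+\infty$ on $B(0,r_0)$ and $w=0$ elsewhere. Let $\rho$ consist of $m$ lumps of mass $\lambda$, each of diameter less than $r_0$, at mutual distances greater than $2r_0$. A state of finite energy is carried by the event that the particles occupy different lumps. This event has $\nu^{\otimes N}$-probability $c_N(1/m)$, so the relative entropy is at least $-\log c_N(1/m)$, and equality holds. For $\lambda=1$, the optimal state draws one point independently from each lump, which is precisely clustered sampling.

The restriction $\lambda\le1$ is also necessary. If one such lump has mass greater than one, it contains two particles with positive probability in every state, and $F_T[\rho]=+\infty$.

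## 6. Equivalence of ensembles

A local bound on $F_T$ allows us to correct a small relative error in the density while keeping the particle number fixed. This leads to a comparison of the two functionals.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Fix $T\ge0$, $M>0$ and $0<\beta\le1$ with $\beta<s-d$. Every density of integer mass $N\ge2$ with $\int\psi(\rho)\le MN$ satisfies*
$$
0\le F_T[\rho]-G_T[\rho]\le CN\Big(\frac{\log N}N\Big)^{\beta/(d+2\beta)},
$$
*where $C$ depends only on $d,\alpha,s,\kappa,\beta,T,M$.*

The proof is in Appendix B. We raise the density of a nearly optimal grand-canonical state slightly, and then sample independently in separate spatial clusters. This preserves the density inside each cluster and reduces the variance of the particle number. We then discard the few surplus particles and use Theorem 3 to restore the density exactly.

For the Lennard-Jones potential in three dimensions, the error is $O(N^{4/5}(\log N)^{1/5})$. The density may oscillate on any scale.

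**Corollary 6 (Canonical local density approximation).** *Under the hypotheses of Theorem 1,*
$$
\lim_{N\to\infty}\frac{F_T[\rho_N]}N=\int f_T(\varrho(x))\,dx.
$$

*Proof.* We have $\int\psi(\rho_N)=N\int\psi(\varrho)$. Combine Theorems 1 and 5. ∎

## 7. Discussion and conclusion

We have proved a local upper bound on the canonical free energy in every dimension, at every temperature, and for repulsive singularities of any finite order. The underlying entropy estimate is optimal. Among all exclusion rules in which each point excludes at most unit mass, none costs more entropy than requiring one particle in each of $N$ disjoint clusters.

For superstable short-range interactions, the local bound also shows that fixing the particle number has a subextensive cost. Grand-canonical asymptotics of order $N$, including the local density approximation, thus carry over to the canonical functional.

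We do not claim that the exponent in Theorem 5 is optimal. That theorem also excludes hard cores, because its proof uses a state of density $2\rho$, which need not have finite energy in that case.

## References

Chayes, J. T., Chayes, L., and Lieb, E. H. The inverse problem in classical statistical mechanics. *Comm. Math. Phys.* 93, 1984.

Colombo, M., Di Marino, S., and Stra, F. Continuity of multimarginal optimal transport with repulsive cost. *SIAM J. Math. Anal.* 51, 2019.

Cuckler, B. and Kahn, J. Hamiltonian cycles in Dirac graphs. *Combinatorica* 29, 2009.

Fraboni, Y., Vidal, R., Kameni, L., and Lorenzi, M. Clustered sampling: low-variance and improved representativity for clients selection in federated learning. *ICML*, 2021.

Han, T. S. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36, 1978.

Jex, M., Lewin, M., and Madsen, P. S. Classical density functional theory: representability and universal bounds. *J. Stat. Phys.* 190, 2023.

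Jex, M., Lewin, M., and Madsen, P. S. Classical density functional theory: the local density approximation. *Rev. Math. Phys.*, 2024.

Madow, W. G. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, 2003.

Ruelle, D. Superstable interactions in classical statistical mechanics. *Comm. Math. Phys.* 18, 1970.

## A. Proof of Theorem 3

Put $\theta=\lambda/N$. Choose increasing finite $\sigma$-fields $\mathcal A_m$ that generate the Borel sets, and define
$$
g_m=\frac1m+\Big(1-\frac1m\Big)\mathbb E_{\nu\otimes\nu}\big[g\mid\mathcal A_m\otimes\mathcal A_m\big],\qquad\Gamma_m=\prod_{i<j}g_m(x_i,x_j).
$$
On atoms of positive measure, $g_m$ is symmetric, takes values in $(0,1]$, and satisfies $\int(1-g_m(x,y))\,d\nu(y)\le\theta$. By martingale convergence, $\Gamma_m\to\Gamma$ almost everywhere for $\nu^{\otimes N}$.

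Apply Lemma 1 to these atoms. It gives a step function $h_m$ with $\int h_m\,d\nu=0$ such that
$$
p_m=Z^{-1}\,\Gamma_m\,e^{\sum_ih_m(x_i)}
$$
is a symmetric probability density relative to $\nu^{\otimes N}$, with marginals $\nu$ and with $Z\ge c_N(\theta)$. Hence
$$
\int p_m\log\frac{p_m}{\Gamma_m}\,d\nu^{\otimes N}=-\log Z\le-\log c_N(\theta).\tag{14}
$$
Since $\Gamma_m\le1$, the integrals $\int p_m\log p_m\,d\nu^{\otimes N}$ are bounded, so the $p_m$ are uniformly integrable. A subsequence converges weakly in $L^1(\nu^{\otimes N})$ to a symmetric probability density $p$ with the same marginals.

For every bounded Borel function $\varphi$, Jensen's inequality and (14) give
$$
\int\varphi\,p_m\,d\nu^{\otimes N}-\log\int e^{\varphi}\,\Gamma_m\,d\nu^{\otimes N}\le-\log c_N(\theta).
$$
By weak convergence and dominated convergence, the same inequality holds for $p$ and $\Gamma$. By the Gibbs variational formula, the supremum of its left side over $\varphi$ is the relative entropy of $p\,\nu^{\otimes N}$ with respect to $\Gamma\nu^{\otimes N}$. This proves (8), and shows that $p$ vanishes almost everywhere on $\{\Gamma=0\}$. ∎

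## B. Proof of Theorem 5

Constants may now depend on all the parameters listed in the theorem. By (2), (12) and Assumption 2, we have $0\le F_T[\rho]-G_T[\rho]\le CN$. We may therefore assume that $N$ is large. Put
$$
L=\Big(\frac N{\log N}\Big)^{1/(d+2\beta)}.
$$
We must show that $F_T[\rho]-G_T[\rho]\le CL^{-\beta}N$.

### B.1. Auxiliary states

For grand-canonical and $N$-particle states, respectively, define the convex functionals
$$
\Phi(P)=\mathbb E_PU+TH(P\,|\,\Pi),\qquad J(P)=\mathbb E_PU+\kappa N+TH(P\,|\,\nu^{\otimes N}).
$$
The reference measures stay fixed even when $P$ has a density other than $\rho$. By Assumption 2, $J\ge0$.

For a density $\sigma$ of integer mass $m$, let $P^\sigma$ be the state used in the proof of Theorem 4(a), with $\lambda=1$. Its energy is at most $C\int\psi(\sigma)$. Its entropy relative to $(\sigma/m)^{\otimes m}$ is at most $\log(m^m/m!)\le m$.

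It follows that $H(P^{2\rho}\,|\,\Pi)\le(1+2\log2)N$. If $\sigma\le3\rho$ has mass $N$, it also follows that $H(P^\sigma\,|\,\nu^{\otimes N})\le(1+\log3)N$. Thus, for such $\sigma$,
$$
\Phi(P^{2\rho})\le CN,\qquad J(P^\sigma)\le CN.\tag{15}
$$

By (2), we can choose a grand-canonical state $P^\circ$ with density $\rho$ such that
$$
\Phi(P^\circ)\le G_T[\rho]-T\int\rho\log\rho+TN+1.\tag{16}
$$
Then $-\kappa N\le\Phi(P^\circ)\le CN$. Let $\Lambda=P^\circ+P^{2\rho}$. We have
$$
\int\sum_zn_z^2\,d\Lambda\le CN,\qquad\int\sum_{i,j}(1+|x_i-x_j|)^{\beta-s}\,d\Lambda\le CN.\tag{17}
$$
The first inequality follows from superstability. The second follows from the first by Young's inequality on $\mathbb Z^d$, since $s-\beta>d$.

### B.2. Independent sampling in clusters

Let $\tau$ be uniform in $[0,L)^d$, and set
$$
B_k=\tau+Lk+[0,L-1)^d\quad(k\in\mathbb Z^d),\qquad B=\bigcup_kB_k.
$$
Distinct boxes are at distance at least one. For fixed $x$ and $y$,
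$$
\mathbb P_\tau(x\notin B)\le\frac dL,\qquad
\mathbb P_\tau(x,y\text{ are not in a common box})\le CL^{-\beta}(1+|x-y|)^\beta.\tag{18}
$$
Indeed, the second probability is at most $\min\{1,C(1+|x-y|)/L\}$.

Write $m_k=|X\cap B_k|$. A box meets at most $(L+1)^d$ unit cubes, and a unit cube meets at most $2^d$ boxes. Cauchy–Schwarz and (17) give, for every $\tau$,
$$
\int\sum_km_k^2\,d\Lambda\le V:=C_1L^dN.\tag{19}
$$
Put $\varepsilon=\sqrt{8C_1}\,L^{-\beta}$, so that $\varepsilon^2N^2=8V\log N$. For large $N$, we have $\sqrt V\le\varepsilon N/2$ and $\varepsilon\le1/4$. Define
$$
u=\frac{\mu(B^c)}N,\qquad t=\min\{1,2(u+\varepsilon)\},\qquad P_\tau=(1-t)P^\circ+tP^{2\rho}.
$$
By (18), $\mathbb E_\tau u\le d/L$ and $\mathbb E_\tau t\le CL^{-\beta}$. The state $P_\tau$ has density $(1+t)\rho$ and satisfies $P_\tau\le\Lambda$. Convexity and (15) give $\Phi(P_\tau)\le\Phi(P^\circ)+CtN$.

Let $Q_\tau$ be the state with no particles outside $B$ whose restrictions to the boxes are independent, each with the same law as under $P_\tau$. Its density is $(1+t)\rho\mathbf 1_B$. Relative entropy with respect to a product measure is superadditive, and leaving $B^c$ empty costs entropy $\mu(B^c)$. Hence
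$$
H(Q_\tau\,|\,\Pi)\le H(P_\tau\,|\,\Pi)+uN.
$$

The expected energy within each box is the same under $P_\tau$ and $Q_\tau$. Under $P_\tau$, the remaining pairs contribute at least $-CL^{-\beta}N$ after averaging over $\tau$. This follows from the lower bound on $w$, the domination $P_\tau\le\Lambda$, and (17)–(18).

Under $Q_\tau$, different boxes are independent and at distance at least one. By Assumption 1 and (18), their average interaction is at most
$$
CL^{-\beta}\iint(1+|x-y|)^{\beta-s}\rho(x)\rho(y)\,dx\,dy\le CL^{-\beta}\int\rho^2\le CL^{-\beta}N.
$$
Altogether,
$$
\mathbb E_\tau\Phi(Q_\tau)\le\Phi(P^\circ)+CL^{-\beta}N.\tag{20}
$$

### B.3. Fixing the particle number

Fix $\tau$. Let $q_n=Q_\tau(|X|=n)$, and let $Q_n$ be the corresponding conditional $n$-particle state. For $n\ge N$, denote its $N$-particle marginal by $Q_n^{(N)}$. Define the finite measure
$$
\bar P_\tau=\sum_{n\ge N}q_n\,\frac nN\,Q_n^{(N)}.
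$$
Because of the factor $n/N$, its density $\bar\rho_\tau$ satisfies, for every Borel set $A$,
$$
\int_A\bar\rho_\tau=\mathbb E_{Q_\tau}\big[\,|X\cap A|\,\mathbf 1_{\{|X|\ge N\}}\big].\tag{21}
$$
In particular, $\bar\rho_\tau\le(1+t)\rho$.

Call $\tau$ *good* if $u+\varepsilon\le1/2$. By Markov's inequality, this fails with probability at most $4d/L$. For good $\tau$, we have $(1+t)(1-u-\varepsilon)\ge1$. By (19), we also have $\mu(B_k)\le\mathbb E_{Q_\tau}m_k\le\sqrt V\le\varepsilon N/2$. Hence, for every $k$,
$$
\mathbb E_{Q_\tau}\sum_{l\ne k}m_l=(1+t)\big((1-u)N-\mu(B_k)\big)\ge N+\frac{\varepsilon N}2.
$$

A sum of independent non-negative variables $Y_l$ falls at least $y$ below its mean with probability at most $\exp(-y^2/(2\sum_l\mathbb EY_l^2))$ (Maurer, 2003). Consequently,
$$
Q_\tau\Big(\sum_{l\ne k}m_l<N\Big)\le e^{-\varepsilon^2N^2/(8V)}=\frac1N.
$$
This event is independent of the configuration in $B_k$. Applying (21) to subsets of $B_k$ gives $\bar\rho_\tau\ge(1-1/N)\rho\mathbf 1_B$ for good $\tau$. Therefore the density $\bar\rho$ of $\bar P=\mathbb E_\tau\bar P_\tau$ satisfies
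$$
|\bar\rho-\rho|\le\eta\rho\quad\text{almost everywhere},\qquad\eta:=C_2L^{-\beta}\le\tfrac14.\tag{22}
$$

We next bound the cost of this operation. Put $U_n=\mathbb E_{Q_n}U$, so that $U_n\ge-\kappa n$. For $n\ge N$, symmetry gives
$$
\frac nN\,\mathbb E_{Q_n^{(N)}}U=\frac{N-1}{n-1}\,U_n\le U_n+2\kappa(n-N).
$$
Han's inequality (Han, 1978), in its form for symmetric measures and a product reference measure, gives
$$
\frac nN\,H(Q_n^{(N)}\,|\,\nu^{\otimes N})\le H(Q_n\,|\,\nu^{\otimes n}).
$$
By the chain rule, $\sum_nq_nH(Q_n\,|\,\nu^{\otimes n})\le H(Q_\tau\,|\,\Pi)$. Adding the non-negative terms $q_n(U_n+\kappa n)$ for $n<N$, we obtain
$$
\sum_{n\ge N}q_n\frac nN\,J(Q_n^{(N)})\le\Phi(Q_\tau)+\kappa\,\mathbb E_{Q_\tau}|X|+2\kappa\,\mathbb E_{Q_\tau}(|X|-N)_+.
$$
Here $\mathbb E_{Q_\tau}|X|\le(1+t)N$. By independence and (19), the variance of $|X|$ is at most $V$, so $\mathbb E_{Q_\tau}(|X|-N)_+\le tN+\sqrt V$. Averaging over $\tau$ and using (20) yields
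$$
\mathbb E_\tau\sum_{n\ge N}q_n\frac nN\,J(Q_n^{(N)})\le\Phi(P^\circ)+\kappa N+CL^{-\beta}N.\tag{23}
$$

### B.4. Restoring the density

By (22),
$$
\eta\rho\le\rho-(1-2\eta)\bar\rho\le3\eta\rho.
$$
We can therefore write $\rho-(1-2\eta)\bar\rho=a\sigma$, where $\eta\le a\le3\eta$, $\int\sigma=N$ and $\sigma\le3\rho$. The measure
$$
P=(1-2\eta)\bar P+aP^\sigma
$$
on $(\mathbb R^d)^N$ is symmetric and has density exactly $\rho$. In particular, it has total mass one. Since $J$ is convex and non-negative, (15) and (23) imply
$$
J(P)\le\Phi(P^\circ)+\kappa N+CL^{-\beta}N.
$$
Together with (1) and (16), this gives
$$
F_T[\rho]\le G_T[\rho]+1+T\Big(N+\log\frac{N!}{N^N}\Big)+CL^{-\beta}N.
$$
The expression in parentheses is at most $1+\log N$, while $L^{-\beta}N\ge\sqrt N$ for large $N$. This completes the proof. ∎
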